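# The Dataset-Distance Cost of a Private Answer: A Sharp Constant for Convex *Duff* Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Duff* utility of Gillenwater and Muñoz Medina counts the records that must be added or removed to make a proposed answer correct. We ask how small a private mechanism can make this count. For a statistic in $[0,1]^d$ released to precision $1/N$ under $\epsilon$-differential privacy, the exponential mechanism needs about $2d\log N/\epsilon$ records, and packing shows that $d\log N/\epsilon$ are necessary. We prove that when the level sets of *Duff* are convex, the optimal leading constant is exactly $\max\{d,2d-2\}$. Packing is thus tight only on the line and in the plane, and the exponential mechanism with *Duff* is suboptimal in every dimension. Without convexity the optimal constant is $2d$. Our mechanism rests on a set-valued form of smooth sensitivity. It also shows that $\epsilon/\max\{d,2d-2\}$ is the critical smoothing rate at which one private output can match smooth sensitivity in all directions at once.

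## 1 Introduction

A statistic that has been perturbed for privacy is usually false, and its readers want to know by how much. One way to tell them needs neither units nor a model of the data: report how many people would have had to join or leave the study for the published value to be true. An answer that is off by a few people can be trusted by anyone whose conclusions would survive the arrival or departure of a few people.

Gillenwater and Muñoz Medina [1] call the negative of this count *Duff* and use it as the utility function of the exponential mechanism (EM). We take it as the objective and ask whether the EM is the best way to maximize it. For $d$-dimensional statistics, the standard upper and lower bounds differ by a factor of two. Closing such a gap by a better mechanism would be worth as much as doubling the privacy budget.

The answer depends on the geometry of the values reachable by $k$ changes. If these sets are arbitrary, the EM has the optimal leading constant. If they are convex, the coefficient of $\log N/\epsilon$ at precision $1/N$ is as follows.

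| Dimension | 1 | 2 | 3 | 4 | $d$ |
|---|---|---|---|---|---|
| Packing lower bound | 1 | 2 | 3 | 4 | $d$ |
| **Optimal (this paper)** | **1** | **2** | **4** | **6** | $\max\{d,2d-2\}$ |
| EM with *Duff* | 2 | 4 | 6 | 8 | $2d$ |

Sections 2 and 3 set up the problem and review earlier work. Section 4 introduces the *smooth body* of a statistic and states our results. Section 5 gives the mechanism. Proofs are in the appendix.

## 2 Definitions

A dataset is a finite multiset of records. Two datasets are *neighbors* if they differ by the addition or removal of one record, and $\operatorname{dist}(S,R)$ is the length of a shortest chain of neighbors from $S$ to $R$. A *statistic* is a map $T$ from datasets to $[0,1]^d$. Distances between outputs are measured in $\ell_\infty$, and logarithms are natural.

**Definition 1** ([2]). A mechanism $\mathcal M$ is **$\epsilon$-DP** if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]$ for all neighbors $S,S'$ and all events $E$.

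The *sensitivity* of a real function of the dataset is its largest change between neighbors. We use two standard mechanisms.

**Proposition 1** ([2, 3]). *If $f$ has sensitivity at most $\Delta$, then $f(S)+(\Delta/\epsilon)\,\mathrm{Lap}(1)$ is $\epsilon$-DP. If $G$ is finite and each loss $\ell(x,\cdot)$, $x\in G$, has sensitivity at most $1$, then drawing $x$ with probability proportional to $e^{-\epsilon\ell(x,S)/2}$ is $\epsilon$-DP. The loss of this draw exceeds the minimum by more than $t$ with probability at most $|G|e^{-\epsilon t/2}$.*

**Definition 2** ([4]). The **$\beta$-smooth sensitivity** of a real function $f$ is
$$\mathsf{SS}_\beta(f,S)=\sup\{e^{-\beta\operatorname{dist}(S,R)}|f(R)-f(R')| : R,R'\text{ neighbors}\}.$$

**Definition 3** ([1]). ***Duff*** is the utility $u_T(x,S)=-\min\{\operatorname{dist}(S,R):T(R)=x\}$. Its level sets are
$$H_k(S)=\{x:u_T(x,S)\ge -k\}=\{T(R):\operatorname{dist}(S,R)\le k\}.$$

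We call $T$ **level-convex** if every $H_k(S)$ is convex. Fix $d$, $\epsilon>0$, and a failure probability $\eta\in(0,1)$.

**Definition 4.** A mechanism has **cost** at most $k$ at precision $1/N$ if, on every dataset $S$, its output is within $1/N$ of $H_k(S)$ with probability at least $1-\eta$. Let $k_{\rm all}(N)$ be the least integer $k$ such that every statistic, over any universe of records, has an $\epsilon$-DP mechanism of cost at most $k$. Define $k_{\rm cvx}(N)$ in the same way for level-convex statistics.

To run the EM with *Duff* at this precision, take the grid $\{0,1/N,\dots,1\}^d$ and let the loss of $x$ be the least $k$ for which $x$ is within $1/N$ of $H_k(S)$. Points of infinite loss are the same for all $S$ and are discarded. Proposition 1 gives
$$k_{\rm cvx}(N)\le k_{\rm all}(N)\le\Big\lceil\frac2\epsilon\log\frac{(N+1)^d}{\eta}\Big\rceil.\tag{1}$$

## 3 Related work

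Dataset distance appears as a score in Johnson and Shmatikov [5], and Asi and Duchi [6] analyzed it under the name *inverse sensitivity*. Bound (1) is essentially Theorem 2.2 of Asi, Ullman and Zakynthinou [7]. The lower bound with constant $d$ is a packing argument of the kind introduced by Hardt and Talwar [8]. To our knowledge these were the best general constants available. Two refinements of the EM are close in spirit. The piecewise Laplace mechanism [9] redistributes probability within each step of *Duff*. Permute-and-flip [10] dominates the EM, but its authors observe that the worst-case advantage fades as the number of outputs grows.

Nissim, Raskhodnikova and Smith [4] introduced smooth sensitivity together with heavy-tailed noise. For real statistics, Hladík and Tětek [11] allow every smoothing rate $\beta<\epsilon$, so the positive part of our Theorem 3 is already known for $d=1$. The comparison of *Duff* with smooth sensitivity in [1] is what led us to discount the level sets themselves.

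Linder et al. [12] give wrappers whose output lies between values of a function on nearby datasets. Afzali, Ashtiani and Smith [13] extend this to convex hulls. Those works concern black-box access and deletions only. We allow additions and full knowledge of $T$, and determine the exact constant.

Our mechanism borrows three further ideas. Shaping noise by a convex body of sensitivities is due to [8]. Estimating a scale privately before a location is due to Dwork and Lei [14]. Building a point of a convex set one coordinate at a time is due to Beimel et al. [15]. The new ingredients are the joint privacy analysis of the coordinates and a matching lower bound that goes beyond packing.

## 4 The smooth body: a set-valued smooth sensitivity

Suppose that $H_k(S)$ is a long diagonal segment. Each coordinate then has large local sensitivity, and noise calibrated to it will miss the segment. The EM respects the segment's shape, but it discounts the rest of the cube only at rate $\epsilon/2$. We want an object that keeps the shape and lets us choose the discount.

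**Definition 5.** For $\beta>0$, the **smooth body** of $T$ at $S$ is
$$K(S)=T(S)+\overline{\operatorname{conv}}\,\big\{e^{-\beta\operatorname{dist}(S,R)}\,(T(R)-T(S)) : R\text{ a dataset}\big\}.$$

Intuition: shrink the $k$-th level set of *Duff* toward the true answer by the factor $e^{-\beta k}$, and take the hull over all $k$. Levels beyond $\log N/\beta$ become invisible at precision $1/N$. The problem is to find the largest $\beta$ for which this body can be hit privately.

### 4.1 Instantiations

**Real statistics.** For $d=1$, level-convexity is the sample-monotonicity of [6]. The median is an example, and the smooth body is an interval around it.

**Majority coalitions.** Let $\mathcal F$ be a finite family of nonempty finite subsets of $[0,1]^d$, called coalitions. Assume that every pairwise intersecting subfamily has a common point. A record is either a *label*, which is a point of some coalition, or a *pointer*, which is any vector in $\mathbb R^d$.

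The *margin* of $F\in\mathcal F$ in $S$ is the number of label records in $F$ minus the number of all other records. Let $J_k(S)$ be the intersection of $\operatorname{conv}F$ over the coalitions of margin greater than $k$, or the whole cube if there are none. Define $T(S)$ as the Euclidean projection onto $J_0(S)$ of the sum of the pointers in $S$. The answer must therefore lie in the hull of every coalition that holds a strict majority.

**Proposition 2.** *This statistic is well defined, and $H_k(S)=J_k(S)$ for all $k\ge1$. In particular, it is level-convex.*

One may take the coalitions to be singletons, or all pairs $\{a,b\}$ with $a\in\mathcal A$ and $b\in\mathcal B$, where $\mathcal A$ and $\mathcal B$ are disjoint. In the second case, on $m$ copies each of $a$ and $b$, the smooth body is a needle within $e^{-2\beta m}$ of the segment $[a,b]$.

### 4.2 Utility bounds

Write $\kappa_d=\max\{d,2d-2\}$.

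**Theorem 1.** *For fixed $d\ge1$, $\epsilon>0$ and $\eta\in(0,1)$, as $N\to\infty$,*
$$k_{\rm cvx}(N)=(\kappa_d+o(1))\frac{\log N}{\epsilon},\qquad k_{\rm all}(N)=(2d+o(1))\frac{\log N}{\epsilon}.$$
*The EM with Duff has worst-case cost $(2d+o(1))\log N/\epsilon$ even among level-convex statistics.*

The lower bound $2d-2$ comes from the needles. A valid answer is far from at least one endpoint, say $a$, and so reveals the direction from $a$ to $b$. There are about $N^{d-1}$ directions. It takes $2m$ changes to leave the segment, but only $m$ deletions to erase its direction from the data.

The upper bound comes from a mechanism that needs neither convexity nor knowledge of $N$.

**Theorem 2.** *Let $0<\beta<\epsilon/\kappa_d$. There is an integer $r=r(d,\epsilon,\beta,\eta)$ such that every statistic has an $\epsilon$-DP mechanism with the following guarantee. On every dataset $S$, with probability at least $1-\eta$, the output lies in $K(R)$ for some $R$ with $\operatorname{dist}(S,R)\le r$.*

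**Corollary 1.** *On the same event, the output is within $e^{-\beta k}$ of $\operatorname{conv}H_{k+r}(S)$ for all integers $k\ge0$ simultaneously.*

The constant $\kappa_d$ also answers a question about ordinary smooth sensitivity.

**Theorem 3.** *Call $\beta>0$ attainable if there is a constant $\Gamma=\Gamma(d,\epsilon,\beta,\eta)$ such that every statistic has an $\epsilon$-DP mechanism satisfying, on every $S$,*
$$\Pr\Big[\,|\langle v,\mathcal M(S)-T(S)\rangle|\le\Gamma\cdot\mathsf{SS}_\beta(\langle v,T\rangle,S)\ \text{ for all }v\in\mathbb R^d\Big]\ge1-\eta.$$
*Every $\beta<\epsilon/\kappa_d$ is attainable, and no $\beta>\epsilon/\kappa_d$ is.*

For the $d$ coordinate directions alone, splitting the budget attains every $\beta<\epsilon/d$. Adding all the other directions thus leaves the rate unchanged in the plane, and lowers it from dimension three on.

The upper bound extends to other utilities whose optimal value is known.

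**Corollary 2.** *Let $u(x,S)$, $x\in[0,1]^d$, have sensitivity at most $1$ and convex superlevel sets, with $\max_xu(x,S)=0$ for every $S$. There is an $\epsilon$-DP mechanism whose output, with probability at least $1-\eta$, is within $1/N$ of a point of utility at least $-(\kappa_d+o(1))\log N/\epsilon$.*

For example, let $S$ consist of $n$ points of $[0,1]^2$, and let $\operatorname{depth}(x,S)$ be the least number of them in a closed halfplane containing $x$. The centerpoint theorem [16] gives a point of depth at least $n/3$, so Corollary 2 applies to $u=\min\{0,(3\operatorname{depth}-n)/2\}$. The output is within $1/N$ of a point of depth at least $n/3-(\frac43+o(1))\log N/\epsilon$. The usual EM bound has $2$ in place of $\frac43$, even after exploiting the monotonicity of depth.

## 5 Sampling algorithm

We now describe the mechanism of Theorem 2. Assume that the values of $T$ affinely span $\mathbb R^d$; Appendix A.5 removes this assumption. We use a symmetric companion of the smooth body,
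$$D(S)=\overline{\operatorname{conv}}\,\big\{\pm e^{-\beta\operatorname{dist}(S,R)}(T(R)-T(R')) : R,R'\text{ neighbors}\big\}.$$
It is the unit ball of a norm $\|\cdot\|_S$. Put $C=1/(e^\beta-1)$ and $c=e^{-\beta}/(d+1)$.

The mechanism releases one coordinate per round. Given the prefix $x_{<i}$ released so far, define
$$w_i(S)=\max\{v_i:v\in D(S),\ v_{<i}=0\},\qquad n_i(S)=\min\{\|z-T(S)\|_S:z_{<i}=x_{<i}\}.$$
Let $\mu_i(S)$ be the $i$-th coordinate of a minimizer $z$, chosen by a fixed rule. Thus $\mu_i$ predicts the next coordinate, $w_i>0$ is the width available to it, and $n_i$ measures how far the prefix has strayed. In particular $n_1=0$ and $\mu_1=T(S)_1$. The prefixes that can be completed with room to spare are
$$Z_i(R)=\{z_{\le i}: z+2^{-i}c\,D(R)\subseteq K(R)\}.$$

Set
$$\theta=\min\Big\{1,\frac{\epsilon-\kappa_d\beta}{4d+1}\Big\},\qquad \nu=\frac{\theta}{4\beta+\theta},\qquad \Lambda=\frac{2e^{2\beta}}{\theta},\qquad \tau_i(S)=\Lambda\, w_i(S)\,(L_i+n_i(S)).$$
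Here $L_1=1$ and $L_2=\dots=L_d=L$. The constant $L$ and the positive integers $M_i,r_i$ below are specified in the appendix. They depend only on $d,\epsilon,\beta,\eta$.

> **Algorithm 1.** For $i=1,\dots,d$:
>
> 1. *Scale.* Round $\tau_i(S)\exp\big(\frac{2\beta}{\theta}\mathrm{Lap}(1)\big)$ up to a power of two, and call the result $s_i$.
> 2. *Rough location.* With $\sigma_i=s_i+\tau_i(S)$, draw $y_i$ from the density
> $$y\mapsto\frac{\nu\,\sigma_i^{\nu}}{2\,(\sigma_i+|y-\mu_i(S)|)^{1+\nu}}.$$
> 3. *Duff on a short list.* Let $G_i$ consist of the multiples of $s_i/M_i$ within $M_is_i$ of $y_i$. Let $\ell_i(x,S)$ be the distance from $S$ to $\{R:(x_{<i},x)\in Z_i(R)\}$, truncated at $r_i+1$. Draw $x_i\in G_i$ with probability proportional to $e^{-\theta\ell_i(x_i,S)/2}$.
>
> Return $(x_1,\dots,x_d)$.

All prefixes are rational, so the choice of minimizers raises no measurability issue.

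Intuition: only step 2 uses a substantial share of the budget. It pays $\beta$ for the movement of $w_i$ and, when $i\ge2$, another $\beta$ for the movement of $n_i$. Composition would therefore give $(2d-1)\beta$. However, no transcript incurs all of these charges. If $s_1$ is very large or $y_1$ is very far from the truth, the first round reveals almost nothing. Otherwise $x_1$ is near the truth, so $n_2$ is negligible beside $L$ and the second round pays only $\beta$. Either way one $\beta$ is saved.

## 6 Conclusion

We determined the leading constant in the number of records by which a private answer must be wrong. It is $2d$ for arbitrary statistics and $\max\{d,2d-2\}$ when the level sets of *Duff* are convex. The result is asymptotic in the precision: the constant $r$ in our proof is large, and we make no claim about running time. We leave open the critical rate $\beta=\epsilon/\kappa_d$ in Theorem 3. We also do not know the constant for level sets that are merely connected, which Theorem 1 places between $\kappa_d$ and $2d$.

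## Broader impact

Stating error as a number of people may make private releases easier to explain. Our comparison is a worst-case one, and it is not evidence that Algorithm 1 outperforms the EM at the precisions used in practice.

## A Additional proofs

Sections A.1–A.3 use the spanning assumption of Section 5.

### A.1 Properties of the two bodies

**Lemma 1.** *Let $t=\operatorname{dist}(S,R)$.*

1. *$D(R)\subseteq e^{\beta t}D(S)$.*
2. *$\|T(R)-T(S)\|_S\le Ce^{\beta t}$, and this norm is at most $1$ if $t=1$.*
3. *$z+cD(S)\subseteq K(S)\subseteq T(S)+C\,D(S)$ for some $z$.*

*Proof.* Part 1 follows from the triangle inequality for $\operatorname{dist}$. Along a shortest chain $S=S_0,\dots,S_t=R$ we have $\|T(S_{j+1})-T(S_j)\|_S\le e^{\beta j}$. Summing gives part 2, and hence the right inclusion in part 3.

For the left inclusion, note that $K_0=K(S)-T(S)$ is convex and contains $0$. If $R'$ is a neighbor of $R$, then both $e^{-\beta(t+1)}(T(R)-T(S))$ and $e^{-\beta(t+1)}(T(R')-T(S))$ lie in $K_0$. Subtracting, for every such pair $R,R'$, shows
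$$D(S)\subseteq e^\beta(K(S)-K(S)).$$
The Minkowski–Radon theorem [17] states that a convex body $K\subset\mathbb R^d$ with centroid $z$ satisfies $z-K\subseteq d(K-z)$. Hence $K-K\subseteq(d+1)(K-z)$, which gives $cD(S)\subseteq K(S)-z$. ∎

**Lemma 2.** *Fix a prefix $x_{<i}$ and neighbors $S,S'$. Then*
$$w_i(S')\le e^\beta w_i(S),\qquad n_i(S')\le e^\beta n_i(S)+1,\qquad |\mu_i(S')-\mu_i(S)|\le\theta\,\tau_i(S).$$

*Proof.* The first inequality follows from Lemma 1(1). Let $z,z'$ be the chosen minimizers for $S,S'$. Then
$$n_i(S')\le\|z-T(S)\|_{S'}+\|T(S)-T(S')\|_{S'}\le e^\beta n_i(S)+1.$$
By the definition of $w_i$ and the symmetry of $D(S)$,
$$|v_i|\le w_i(S)\,\|v\|_S\qquad\text{whenever }v_{<i}=0.\tag{2}$$
This applies to $v=z-z'$, whose norm satisfies
$$\|z-z'\|_S\le n_i(S)+1+e^\beta n_i(S')\le2e^{2\beta}(1+n_i(S)).$$
The last claim follows because $\theta\Lambda=2e^{2\beta}$ and $L_i\ge1$. ∎

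### A.2 Privacy of Algorithm 1

The integer $M_1$ is chosen in Section A.3 without reference to $L$. Given $M_1$, put
$$U=\frac{e^\beta-1+\theta}{\theta},\qquad L=\max\Big\{1,\ C,\ \frac{e^\beta M_1U\Lambda+1}{\theta}\Big\}.$$

**Lemma 3.** *The whole transcript $(s_i,y_i,x_i)_{i\le d}$ is $\epsilon$-DP.*

*Proof.* Fix neighbors $S,S'$ and a transcript with $x_i\in G_i$ for all $i$. Its density is the product of the conditional densities of the $3d$ steps. We bound the absolute log-ratio of each factor, which we call its loss. For a positive function $f$ of the dataset, write $\delta(f)=|\log f(S)-\log f(S')|$.

Since $L\ge C$, we have $L+e^\beta n+1\le e^\beta(L+n)$ for all $n\ge0$. Lemma 2 therefore gives
$$\delta(\tau_1)\le\beta,\qquad\delta(\tau_i)\le2\beta\quad(i\ge2).$$
The truncated distance $\ell_i(x,\cdot)$ has sensitivity at most $1$. By Proposition 1, steps 1 and 3 each have loss at most $\theta$.

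For step 2, let $g_i=s_i+\tau_i+|y_i-\mu_i|$. By Lemma 2,
$$\frac{g_i(S')}{g_i(S)}\le1+\big(e^{\delta(\tau_i)}-1+\theta\big)\frac{\tau_i(S)}{g_i(S)},\tag{3}$$
and the same holds with $S,S'$ exchanged. Since $\tau_i\le g_i$, it follows that
$$\delta(g_i)\le\delta(\tau_i)+\theta.\tag{4}$$
Also $\delta(\sigma_i)\le\delta(\tau_i)\le2\beta$. The loss of step 2 is thus at most
$$\nu\,\delta(\sigma_i)+(1+\nu)\,\delta(g_i)\le\delta(g_i)+\nu(4\beta+\theta)=\delta(g_i)+\theta.$$
The total loss is at most $3d\theta+\sum_i\delta(g_i)$. By the choice of $\theta$, it suffices to prove
$$\sum_{i=1}^d\delta(g_i)\le\kappa_d\beta+(d+1)\theta.\tag{5}$$
For $d=1$ this follows from (4). For $d\ge2$ there are two cases.

*Case 1: $g_1\ge U\tau_1$ at both $S$ and $S'$.* Then (3) gives $\delta(g_1)\le\theta$. By (4), the sum is at most $\theta+(d-1)(2\beta+\theta)$, which proves (5).

*Case 2: $g_1<U\tau_1$ at one of the two datasets, say $S$.* Since $x_1\in G_1$,
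$$|x_1-T(S)_1|\le M_1s_1+|y_1-\mu_1(S)|\le M_1g_1(S)<M_1U\Lambda\,w_1(S).$$
Moving from $T(S)$ along a vector $v\in D(S)$ with $v_1=w_1(S)$ shows that $n_2(S)\le M_1U\Lambda$. By Lemma 2 and the choice of $L$, both $n_2(S)$ and $n_2(S')$ lie in $[0,\theta L]$. Hence $\delta(L+n_2)\le\theta$ and $\delta(\tau_2)\le\beta+\theta$. By (4), the sum is at most
$$(\beta+\theta)+(\beta+2\theta)+(d-2)(2\beta+\theta)=(2d-2)\beta+(d+1)\theta.\qquad∎$$

### A.3 Accuracy of Algorithm 1

Put $\eta'=\eta/(3d)$, $P=2(\eta')^{-2\beta/\theta}$, $V=(\eta')^{-1/\nu}$ and $r_0=0$. For $i=1,\dots,d$ define
$$B_i=2Ce^{\beta r_{i-1}},\qquad h_i=2^{-i}ce^{-\beta r_{i-1}},\qquad Q_i=\Lambda(L_i+B_i),$$
$$M_i=\Big\lceil\max\Big\{\frac{PQ_i}{h_i},\ V(1+P)+(2B_i+h_i)P\Big\}\Big\rceil,\qquad r_i=r_{i-1}+\Big\lceil\frac2\theta\log\frac{2M_i^2+1}{\eta'}\Big\rceil.$$
Because $L_1=1$, there is no circularity: $M_1$ and $r_1$ are fixed first, then $L$, then the rest.

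Call a prefix $x_{\le i}$ *good* if it belongs to $Z_i(R)$ for some $R$ with $\operatorname{dist}(S,R)\le r_i$.

**Lemma 4.** *Given any history in which $x_{<i}$ is good, $x_{\le i}$ is good with probability at least $1-3\eta'$.*

*Proof.* Choose $R$ and $z$ with
$$\operatorname{dist}(S,R)\le r_{i-1},\qquad z_{<i}=x_{<i},\qquad z+2^{1-i}cD(R)\subseteq K(R).$$
Write $w,\mu,\tau$ for $w_i(S),\mu_i(S),\tau_i(S)$. Since $z\in K(R)$, Lemma 1 gives
$$\|z-T(S)\|_S\le\|z-T(R)\|_S+\|T(R)-T(S)\|_S\le B_i.$$
Thus $n_i(S)\le B_i$ and $w\le\tau\le Q_iw$. Applying (2) to the difference between $z$ and the chosen minimizer gives $|z_i-\mu|\le2B_iw$.

Except with probability $\eta'$, step 1 yields $\tau/P\le s_i\le P\tau$. In step 2, $\Pr[|y_i-\mu|>V\sigma_i]=(1+V)^{-\nu}\le\eta'$. Suppose neither failure occurs. Then
$$w\le Ps_i,\qquad s_i\le PQ_iw,\qquad|y_i-\mu|\le V(1+P)s_i.$$
The spacing $s_i/M_i$ is at most $h_iw$, so some multiple $x$ of it satisfies $|x-z_i|\le h_iw$. This $x$ belongs to $G_i$, because
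$$|x-y_i|\le(h_i+2B_i)w+V(1+P)s_i\le M_is_i.$$

By Lemma 1(1), $h_iw\le2^{-i}c\,w_i(R)$. Hence there is $v\in2^{-i}cD(R)$ with $v_{<i}=0$ and $v_i=x-z_i$. Then
$$z+v+2^{-i}cD(R)\subseteq z+2^{1-i}cD(R)\subseteq K(R),$$
so $(x_{<i},x)\in Z_i(R)$ and $\ell_i(x,S)\le r_{i-1}$.

Finally, $|G_i|\le2M_i^2+1$. By Proposition 1, $\ell_i(x_i,S)\le r_i$ except with probability $\eta'$. In that case the truncation is inactive and $x_{\le i}$ is good. ∎

### A.4 Lower bounds

*Proof of Proposition 2.* Two disjoint coalitions cannot both hold a strict majority. The coalitions of positive margin therefore share a point, and $J_0(S)$ is nonempty, compact and convex.

One addition or removal changes each margin by $1$. So a coalition of margin greater than $k$ in $S$ has positive margin in every $R$ within distance $k$, which gives $H_k(S)\subseteq J_k(S)$. Conversely, adding $k\ge1$ pointers lowers every margin by $k$ and produces a dataset $R$ with $J_0(R)=J_k(S)$. The new pointers can be chosen to make the total any prescribed point of this set. Finally, $H_0(S)$ is a single point, so it too is convex. ∎

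The pairs from $\mathcal A\times\mathcal B$ form an admissible family, since pairwise intersecting edges of a bipartite graph share a vertex. For a given $m$, let $S_a$ consist of $m$ copies of the label $a$, and let $S_{ab}$ consist of $m$ copies each of $a$ and $b$.

**Lemma 5.** *Let $\mathcal M$ be $\epsilon$-DP.*

1. *Suppose that $q$ labels $a$ have disjoint sets $E_a$ with $\Pr[\mathcal M(S_a)\in E_a]\ge1-\eta$. Then $\epsilon m\ge\log((1-\eta)q)$.*
2. *Let $|\mathcal A|=|\mathcal B|=q$. Suppose that the sets $(E_{ab})_b$ are disjoint for each $a$, and the sets $(E'_{ab})_a$ are disjoint for each $b$. If $\Pr[\mathcal M(S_{ab})\in E_{ab}\cup E'_{ab}]\ge1-\eta$ for all $a,b$, then $\epsilon m\ge\log((1-\eta)q/2)$.*

*Proof.* Part 1 is the usual packing argument:
$$(1-\eta)q\le e^{\epsilon m}\sum_a\Pr[\mathcal M(\emptyset)\in E_a]\le e^{\epsilon m}.$$
For part 2, the dataset $S_{ab}$ is at distance $m$ from both $S_a$ and $S_b$. Hence
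$$(1-\eta)q^2\le e^{\epsilon m}\sum_{a,b}\Big(\Pr[\mathcal M(S_a)\in E_{ab}]+\Pr[\mathcal M(S_b)\in E'_{ab}]\Big)\le2q\,e^{\epsilon m}.\qquad∎$$

We apply the lemma to three statistics. In each case suppose that $\mathcal M$ has cost at most $k$. Constants in $O(1)$ depend only on $d,\epsilon,\eta$.

**Points.** Take singleton coalitions on the grid $(3/N)\mathbb Z^d\cap[0,1]^d$, so that $q\ge(N/3)^d$. With $m=k+1$ we have $H_k(S_a)=\{a\}$. Let $E_a$ be the ball of radius $1/N$ about $a$. Lemma 5(1) gives
$$\epsilon k\ge d\log N-O(1).\tag{6}$$

**Needles.** Let $d\ge2$ and $W=(9/N)\mathbb Z^{d-1}\cap[0,1]^{d-1}$. Take the pair coalitions with $\mathcal A=\{0\}\times W$ and $\mathcal B=\{1\}\times W$, so that $q\ge(N/9)^{d-1}$. With $m=\lceil(k+1)/2\rceil$ we have $H_k(S_{ab})\subseteq[a,b]$.

If $x$ is within $1/N$ of $(1-t)a+tb$, then $|x_1-t|\le1/N$, and therefore
$$\|x-(1-x_1)a-x_1b\|_\infty\le2/N.\tag{7}$$
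Split the set of points satisfying (7) into $E_{ab}$, where $x_1\ge\frac12$, and $E'_{ab}$, where $x_1<\frac12$. A point of $E_{ab}\cap E_{ab'}$ would give $x_1\|b-b'\|_\infty\le4/N$. This forces $\|b-b'\|_\infty\le8/N$, and so $b=b'$. The same argument with $1-x_1$ applies to the sets $E'_{ab}$. Since $k\ge2m-2$, Lemma 5(2) gives
$$\epsilon k\ge2(d-1)\log N-O(1).\tag{8}$$

**Pairs without their segments.** Choose disjoint subsets $\mathcal A,\mathcal B$ of the grid $(3/N)\mathbb Z^d\cap[0,1]^d$, each of size $q=\lfloor(N/3)^d/2\rfloor$. Let $T(S)$ be a label common to all pairs of positive margin, or $0$ if there is no such pair. This statistic need not be level-convex. With $m=\lceil(k+1)/2\rceil$ we have $H_k(S_{ab})\subseteq\{a,b\}$. Let $E_{ab}$ and $E'_{ab}$ be the balls of radius $1/N$ about $b$ and $a$, respectively. Lemma 5(2) gives
$$\epsilon k\ge2d\log N-O(1).\tag{9}$$

### A.5 Proofs of the main results

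*Proof of Theorem 2.* Suppose first that the values of $T$ affinely span $\mathbb R^d$. Privacy is Lemma 3. The empty prefix is good by Lemma 1(3). By Lemma 4, the final output is good with probability at least $1-3d\eta'=1-\eta$. This suffices, since $Z_d(R)\subseteq K(R)$.

Now suppose that the affine span has dimension $d'<d$. The case $d'=0$ is trivial. Otherwise, project onto $d'$ coordinates that parametrize the span, apply the result there, and lift the output. Smooth bodies commute with affine bijections, and $\kappa_{d'}\le\kappa_d$. Take $r$ to be the largest of the constants obtained for $d'\le d$. ∎

*Proof of Corollary 1.* Consider a generating point $T(R)+e^{-\beta t}(T(R')-T(R))$ of $K(R)$, where $t=\operatorname{dist}(R,R')$. If $t\le k$, it lies in $\operatorname{conv}H_k(R)$. If $t>k$, it is within $e^{-\beta k}$ of $T(R)$. The points within $e^{-\beta k}$ of a convex set form a closed convex set, so all of $K(R)$ is within $e^{-\beta k}$ of $\operatorname{conv}H_k(R)$. Finally, $H_k(R)\subseteq H_{k+r}(S)$. ∎

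*Proof of Theorem 1.* For each $\beta<\epsilon/\kappa_d$, Corollary 1 gives $k_{\rm cvx}(N)\le r+\lceil\log N/\beta\rceil$, with $r$ independent of $N$. Let $N\to\infty$ and then $\beta\uparrow\epsilon/\kappa_d$. Inequalities (6) and (8) give the matching lower bound. The formula for $k_{\rm all}$ follows from (1) and (9).

For the last claim, run the EM of Section 2 on the point statistic at $S_a$, with $m=k+1$. At most $3^d$ grid points are within $1/N$ of $H_k(S_a)=\{a\}$. Every grid point has loss at most $m$, because $H_m(S_a)$ is the whole cube. The success probability is therefore at most $3^d(N+1)^{-d}e^{\epsilon m/2}$, which forces $\epsilon k\ge2d\log N-O(1)$. ∎

*Proof of Theorem 3.* By Definition 2,
$$\max_{z\in D(S)}|\langle v,z\rangle|=\mathsf{SS}_\beta(\langle v,T\rangle,S).$$
If $\operatorname{dist}(S,R)\le r$, then Lemma 1, applied within the affine span of the values of $T$, gives $K(R)\subseteq T(S)+2Ce^{\beta r}D(S)$. By Theorem 2, every $\beta<\epsilon/\kappa_d$ is attainable with $\Gamma=2Ce^{\beta r}$.

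Conversely, let $\beta$ be attainable with constant $\Gamma\ge1$. The point statistic is constant within distance $m-1$ of $S_a$, so each coordinate has smooth sensitivity at most $e^{-\beta(m-1)}$ there. For $m=1+\lceil\log(\Gamma N)/\beta\rceil$, the output on $S_a$ lies in $E_a$ with probability at least $1-\eta$. Applying Lemma 5(1) and letting $N\to\infty$ gives $\epsilon/\beta\ge d$.

For $d\ge2$, use the needle statistic and the directions $v=e_j-(b_j-a_j)e_1$ for $2\le j\le d$. The function $\langle v,T\rangle$ equals $a_j$ within distance $2m-1$ of $S_{ab}$, and it never changes by more than $2$. Its smooth sensitivity at $S_{ab}$ is thus at most $2e^{-\beta(2m-1)}$. Moreover,
$$\langle v,x-T(S_{ab})\rangle=x_j-(1-x_1)a_j-x_1b_j.$$
Take the least $m$ with $2m-1\ge\log(\Gamma N)/\beta$. The output on $S_{ab}$ then satisfies (7) with probability at least $1-\eta$. Applying Lemma 5(2) and letting $N\to\infty$ gives $\epsilon/\beta\ge2(d-1)$. ∎

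*Proof of Corollary 2.* Let $T(S)$ be a maximizer of $u(\cdot,S)$. If $\operatorname{dist}(S,R)\le k$, then $u(T(R),S)\ge u(T(R),R)-k=-k$. Since the superlevel sets are convex, $u(\cdot,S)\ge-k$ on $\operatorname{conv}H_k(S)$. Apply Corollary 1 with $k=\lceil\log(2N)/\beta\rceil$, and let $N\to\infty$ and then $\beta\uparrow\epsilon/\kappa_d$. ∎
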